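# A Short Analysis of Approximate Dynamic Programming with Approximation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heydari showed that approximate value iteration for deterministic, undiscounted optimal control is asymptotically confined between two optimal value functions when the error of each iteration is at most a fraction $c<1$ of the state cost. This study gives a short, self-contained proof of that theorem, including the sharpness of both bounds. The approximate iterate is written as a single infimum over control sequences, in which each error appears once. A termwise comparison and one diagonal subsequence then finish the proof. No convergence theorem for exact value iteration is cited, and neither the Bellman equation for the optimal cost nor any regularity of the iterates is used. The two companion theorems, on uniform convergence as $c\to0$ and on closed-loop stability, also receive short proofs in slightly stronger forms.

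## I. Introduction

Approximate dynamic programming (ADP) computes near-optimal controllers by fitting a function approximator to the value function. Its basic scheme is *value iteration* (VI). Each fit is built on the previous one, so fitting errors are carried forward, and a theory of *approximate VI* (AVI) has to bound their accumulated effect. In discounted problems this is done by contraction [1], which is not generally available without discounting.

The undiscounted problem was treated under a multiplicative error model in [2], and under an additive one by Heydari [3]. The main result of [3], its Theorem 2, assumes that each error is at most $c$ times the state cost. It states that the sharp lower and upper bounds on the iterates converge to the optimal values of the problems whose state costs are scaled by $1-c$ and $1+c$. Theorem 3 of [3] lets $c\to0$, and Theorem 4 concerns the stability of the resulting controller. Later stability analyses of AVI include [4], [5].

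The proof in [3] compares AVI with two exact iterations and takes their convergence from [6]. That step carries the difficulty. The convergence results in [7], [8, Prop. 2], and [9] do not replace it, since they use hypotheses that are not made in [3]. These are, respectively, a bound on the optimal value by a multiple of the stage cost, near-optimal policies that reach the origin in finite time, and a class-$\mathcal K_\infty$ bound on the value functions.

To my knowledge, the simplest existing route at full generality combines the comparison lemma of [3] with the classical theory of nonnegative costs [8, Prop. 4]. Written out, it has five parts:

1. the comparison induction;
2. an induction showing that the exact iterates are lower semicontinuous;
3. a compactness argument showing that their limit solves the Bellman equation;
4. the theorem that the optimal value is the least nonnegative solution of that equation;
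5. a further comparison to allow a nonzero initial guess.

The proof given here consists of one induction and one subsequence extraction, the latter at a single fixed initial state. The induction yields a formula that replaces parts 1 and 5 and also settles the limit $c\to0$. Compactness is applied to the control sequences in that formula, which removes parts 2 and 4. Stability is then proved from the last iteration alone, independently of the boundedness theorem.

The tools are classical, and the contribution is the shorter route. The finite-horizon reading of exact VI is standard and underlies [6]. An expansion of AVI along its own minimizing trajectory appears in [4, Eq. (32)]; the formula below keeps the infimum over all trajectories, so that different error sequences can be compared. Compactness arguments for control sequences appear in [10], [11]. Bounds relative to the stage cost are the idea of relaxed dynamic programming [7], and continuous-time bounds of this kind are given in [12]. Summing a Lyapunov inequality along the closed loop is a familiar device, used for example in [13].

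Section II states the problem, and Sections III and IV describe the two iterations. Section V contains the results, Section VI gives two examples concerning the hypotheses, and Section VII concludes.

## II. Optimal Control Problem

Consider the system and stage cost
$$x_{k+1}=f(x_k,u_k),\qquad U(x,u)=Q(x)+u^TRu,\qquad k\in\mathbb N=\{0,1,\dots\}. \tag{1}$$
Here $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous with $f(0,0)=0$, the function $Q=U(\cdot,0)$ is continuous and positive definite, and $R$ is a positive definite matrix. The smoothness and convexity assumed in [3] are not needed. The domain of interest $\Omega$ is compact and contains the origin.

Let $X\supseteq\Omega$ be the closed set on which the iterations are posed, for instance $\mathbb R^n$ or $\Omega$ (see Remark 2). A control $u$ is *feasible* at $x\in X$ if $f(x,u)\in X$. Each $x\in X$ is taken to have a feasible control, as the iterations are otherwise undefined. Let $\mathcal U(x)$ be the set of sequences $\mathbf u=(u_0,u_1,\dots)$ whose trajectory from $x_0=x$ stays in $X$. For $X=\mathbb R^n$ this is the set of all sequences.

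For $|s|<1$ and $i\in\mathbb N\cup\{\infty\}$, define
$$J_s^i(x,\mathbf u):=\sum_{0\le k<i}\big(U(x_k,u_k)+sQ(x_k)\big),\qquad V_s^*(x):=\inf_{\mathbf u\in\mathcal U(x)}J_s^\infty(x,\mathbf u). \tag{2}$$
The optimal value function of the original problem is $V^*:=V_0^*$. The functions $V^*_{-c}$ and $V^*_c$ are denoted by $\underline V^*$ and $\overline V^*$ in [3].

**Remark 1.** Minimizing over feedback policies gives the same values. Every policy generates a sequence. Conversely, a sequence of finite cost visits each nonzero state only finitely often. Assign to each such state the control used at its last visit, and assign $u=0$ to the origin. The resulting feedback only deletes terms from the sum in (2).

**Assumption 1.** $M:=\sup_{x\in\Omega}V^*(x)<\infty$.

In [3] this bound is supplied by an admissible policy, whose cost is bounded on $\Omega$. Here it is used only for the last assertion of Theorem 2.

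## III. Exact Value Iteration

From an initial guess $V^0$, exact VI generates
$$V^{i+1}(x)=\inf_u\Big(U(x,u)+V^i\big(f(x,u)\big)\Big),\qquad x\in X, \tag{3}$$
where $u$ ranges over the feasible controls. The infimum is not required to be attained. Convergence of (3) is not presupposed. It is obtained as the case $c=0$ of Theorem 1.

## IV. Approximate Value Iteration

When the right-hand side of (3) is fitted by an approximator, called the *critic*, the iteration becomes
$$\hat V^{i+1}(x)=\inf_u\Big(U(x,u)+\hat V^i\big(f(x,u)\big)\Big)+\epsilon^i(x),\qquad x\in X, \tag{4}$$
where $\epsilon^i$ is the error of the $i$th fit. The hypotheses of [3] are that, for some $c\in[0,1)$,
$$0\le\hat V^0(x)\le(1-c)Q(x),\qquad x\in X, \tag{5}$$
$$|\epsilon^i(x)|\le cQ(x),\qquad x\in X,\ i\in\mathbb N. \tag{6}$$

For $|s|\le c$, let $V_s^i$ denote the iterates obtained from $\hat V^0$ when every error equals $sQ$. In particular, $V^i:=V_0^i$ is exact VI from the same initial guess.

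**Remark 2.** Ref. [3] writes (4)–(6) for $x\in\Omega$, and its induction applies the resulting inequalities at the successor $f(x,u)$. It thus relies on its stated convention that trajectories remain where the approximation is valid. Some such convention is necessary (Section VI-A), and the set $X$ makes it explicit. The choice $X=\mathbb R^n$ covers error bounds that hold everywhere. The choice $X=\Omega$ covers error bounds on $\Omega$ only, with trajectories confined to $\Omega$. If the unconstrained minimizers already keep the state in $\Omega$, this confinement changes no value.

## V. Theoretical Analyses

### A. Representation of the Iterates

The error in (4) does not depend on $u$, so it can be moved inside the infimum and counted as part of the stage cost.

**Lemma 1.** For all $i\in\mathbb N$ and $x\in X$, one has $\hat V^i(x)=\inf_{\mathbf u\in\mathcal U(x)}C^i(x,\mathbf u)$, where
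$$C^i(x,\mathbf u):=\sum_{k=0}^{i-1}\Big(U(x_k,u_k)+\epsilon^{i-1-k}(x_k)\Big)+\hat V^0(x_i). \tag{7}$$

*Proof:* The case $i=0$ is immediate. With $\mathbf u'=(u_1,u_2,\dots)$,
$$C^{i+1}(x,\mathbf u)=U(x,u_0)+\epsilon^i(x)+C^i\big(f(x,u_0),\mathbf u'\big).$$
Take the infimum over $\mathbf u'\in\mathcal U(f(x,u_0))$, using the claim for $i$, and then over feasible $u_0$. The result is the right-hand side of (4). ∎

### B. Convergence Analysis

The following is the main theorem of [3].

**Theorem 1.** Let (5) hold and let $x\in X$. Over all errors satisfying (6), the greatest lower bound of $\hat V^i(x)$ is $V^i_{-c}(x)$ and the least upper bound is $V^i_c(x)$. For every $|s|\le c$, the sequence $V_s^i(x)$ is nondecreasing and converges to $V_s^*(x)$. In particular,
$$V^*_{-c}(x)\le\liminf_{i\to\infty}\hat V^i(x)\le\sup_i\hat V^i(x)\le V^*_c(x).$$

*Proof:* Expression (7) is nondecreasing in each error. Hence $V^i_{-c}\le\hat V^i\le V^i_c$, and the permitted errors $-cQ$ and $cQ$ attain these bounds.

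Now fix $x$ and $s$, and let every error equal $sQ$, so that $C^i=J_s^i+\hat V^0(x_i)$. By (5), $0\le\hat V^0(x_i)\le(1+s)Q(x_i)$, and therefore $J_s^i\le C^i\le J_s^{i+1}$. With $a_i:=\inf_{\mathbf u\in\mathcal U(x)}J_s^i(x,\mathbf u)$, this gives
$$a_i\le V_s^i(x)\le a_{i+1}\le V_s^*(x).$$
Thus $V^i_s(x)$ increases to $a:=\sup_i a_i\le V^*_s(x)$. It remains to show that $V_s^*(x)\le a$ when $a$ is finite.

For each $i\ge1$, choose $\mathbf u^i\in\mathcal U(x)$ with $J_s^i(x,\mathbf u^i)\le a+1/i$. All terms of the cost are nonnegative, so
$$J_s^N(x,\mathbf u^i)\le a+1/i\qquad\text{for all } N\le i. \tag{8}$$
In particular, $(u_k^i)^TRu_k^i\le a+1$ for $i>k$, so for each $k$ the controls $u_k^i$ are bounded. Along a diagonal subsequence, $u_k^i\to u_k$ for every $k$.

Each state depends continuously on finitely many controls, and $X$ is closed. Hence the limit $\mathbf u$ belongs to $\mathcal U(x)$, and (8) gives $J_s^N(x,\mathbf u)\le a$ for every $N$. Therefore $V_s^*(x)\le J_s^\infty(x,\mathbf u)\le a$. ∎

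**Remark 3.** Lemma 1 does not use (6). Suppose that $X=\mathbb R^n$ but (6) is known only on $\Omega$. Then $V^i_{-c}(x)\le\hat V^i(x)\le V^i_c(x)$ still holds whenever the infima representing $\hat V^i(x)$ and $V_c^i(x)$ are attained by trajectories in $\Omega$, because only those two trajectories enter the comparison.

The next result contains Theorem 3 of [3] and adds an estimate at every finite iteration.

**Theorem 2.** Under (5) and (6), the following hold on $X$ for all $i$:
$$|\hat V^i-V^i|\le cV^i,\qquad (1-c)V^*\le V^*_{-c}\le V^*_c\le(1+c)V^*. \tag{9}$$
If Assumption 1 also holds, then $|\hat V^i-V^i|$ and $|V^*_{\pm c}-V^*|$ are at most $cM$ on $\Omega$. They therefore tend to zero as $c\to0$, uniformly in $x\in\Omega$ and in $i$.

*Proof:* See the Appendix.

### C. Stability Analysis

This subsection uses neither the set $X$ nor the preceding results. Suppose that AVI is stopped at iteration $i$ with tolerance $\delta(\cdot)$, and let $h(x)$ be a minimizing control at that iteration. Thus, for $x\in\Omega$,
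$$\hat V^{i+1}(x)=U\big(x,h(x)\big)+\hat V^i\big(f(x,h(x))\big)+\epsilon^i(x),\qquad |\hat V^{i+1}(x)-\hat V^i(x)|\le\delta(x). \tag{10}$$

The system is operated by an *actor* $\hat h=h+\mu$, where $\mu$ is its approximation error. Let $L_V$ be a Lipschitz constant of $u\mapsto\hat V^i(f(x,u))$, valid for all $x\in\Omega$ on a set containing $h(\Omega)$ and $\hat h(\Omega)$. Put $\mathcal B_r:=\{x\in\mathbb R^n:\hat V^i(x)\le r\}$.

**Theorem 3.** Let $\hat V^i$ and $\hat V^{i+1}$ be continuous on $\mathbb R^n$ and satisfy (10), with $|\epsilon^i|\le cQ$ on $\Omega$. Suppose that, for some $L>L_V$,
$$\|\mu(x)\|\le\frac{(1-c)Q(x)-\delta(x)}{L},\qquad x\in\Omega, \tag{11}$$
with strict inequality for $x\ne0$. Then every nonempty $\mathcal B_r\subseteq\Omega$ is compact, contains the origin, and is invariant under $\hat h$. The origin is an asymptotically stable equilibrium in $\mathcal B_r$ and attracts all of $\mathcal B_r$. It is an interior point unless $\mathcal B_r=\{0\}$.

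*Proof:* See the Appendix.

Theorem 4 of [3] is the case $L=L_U+L_V$, with the largest permitted $r$, where $L_U>0$ is a Lipschitz constant of $U(x,\cdot)$. Thus $L_U$ can be replaced by any positive number. In the orbital maneuver example of [3], both constants are reported as $0.186$, so (11) tolerates almost twice the actor error.

## VI. Analytical Examples

### A. Need for the Domain Convention

Take $f(x,u)=2x+u$, $U=x^2+u^2$, $\Omega=[-1,1]$, $c=0$, and $\hat V^0=0$. The policy $u=-2x$ is admissible. Suppose that (4) were imposed only on $\Omega$ while $u$ ranged over all of $\mathbb R$. Each critic could then be extended outside $\Omega$ as a nonnegative function vanishing at $x=2$. The control $u=0$ would give $\hat V^i(1)\le1$ for all $i$, whereas
$$V^*(1)\ge\min_u\big(1+u^2+(2+u)^2\big)=3.$$
The theorem is therefore false if the minimization can exploit states at which nothing is assumed. This is the reading excluded in Remark 2.

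### B. A Problem with Slow Convergence

Take $f(x,u)=x/\sqrt{1+x^2}$, $U=x^4+u^2$, $X=\mathbb R$, and $\hat V^0=0$. The optimal control is zero, and $x_k^2=x^2/(1+kx^2)$. Comparing the sum with an integral gives
$$x^2\le V^*(x)\le x^2+x^4,\qquad V^*_s(x)-V^i_s(x)\ge\frac{(1+s)x^2}{1+ix^2}.$$
All assumptions of [3] hold. However, the ratio $V^*(f(x,0))/U(x,0)$ is unbounded near the origin, no nonzero state reaches the origin in finite time, and the convergence is not geometric. Hence the results of [7] and [8, Prop. 2] cannot yield Theorem 1 at full strength.

## VII. Conclusions

An approximate value iterate is the exact optimal value of a finite-horizon problem whose stage costs contain the errors. The sharp bounds of [3] and their dependence on $c$ can be read from this representation, and their limits follow from one diagonal argument. The stability guarantee is independent of these facts and needs only the last two critics.

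## Appendix

*Proof of Theorem 2:* Let $C_0^i$ denote (7) with all errors set to zero. For every control sequence,
$$|C^i-C_0^i|\le c\sum_{k<i}Q(x_k)\le c\,C_0^i.$$
Taking infima gives $(1-c)V^i\le\hat V^i\le(1+c)V^i$, which is the first part of (9). Apply this to the errors $\pm cQ$ and let $i\to\infty$, using Theorem 1, to obtain the second part. The last assertion follows from $V^i\le V^*\le M$ on $\Omega$. ∎

*Proof of Theorem 3:* Put $G:=(1-c)Q-|\hat V^{i+1}-\hat V^i|$ and $W:=(1-L_V/L)G$. By (10) and (11), $G\ge L\|\mu\|$ on $\Omega$, with strict inequality away from the origin. Hence $W$ is continuous and nonnegative on $\Omega$, and it has a positive lower bound on each compact set $\{x\in\Omega:\|x\|\ge\eta\}$, $\eta>0$. For $x\in\Omega$,
$$
\begin{aligned}
\hat V^i\big(f(x,\hat h(x))\big)&\le\hat V^i\big(f(x,h(x))\big)+L_V\|\mu(x)\|\\
&\le\hat V^{i+1}(x)-(1-c)Q(x)+(L_V/L)\,G(x)\\
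&\le\hat V^i(x)-W(x).
\end{aligned}
$$
So $\mathcal B_r$ is invariant. It is compact because it is a closed subset of $\Omega$.

Along a trajectory in $\mathcal B_r$, summation gives $\sum_{k<N}W(x_k)\le\hat V^i(x_0)-\hat V^i(x_N)$, which is bounded in $N$. Thus $W(x_k)\to0$, so $x_k\to0$ and $0\in\mathcal B_r$. Letting $N\to\infty$,
$$\sum_{k=0}^\infty W(x_k)\le\hat V^i(x_0)-\hat V^i(0). \tag{12}$$

The right-hand side tends to zero as $x_0\to0$. Given $\eta>0$, a trajectory in $\mathcal B_r$ that starts close enough to the origin therefore never enters $\{\|x\|\ge\eta\}$. Hence the origin is a stable equilibrium. Finally, if $\mathcal B_r$ contains some $x_0\neq0$, then (12) gives $\hat V^i(0)<r$, so the origin is an interior point. ∎

## References

Theorem and equation numbers in [3], [4], and [8] refer to the arXiv versions.

[1] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

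[2] D. Liu and Q. Wei, "Finite-approximation-error-based optimal control approach for discrete-time nonlinear systems," *IEEE Trans. Cybernetics*, vol. 43, pp. 779–789, 2013.

[3] A. Heydari, "Theoretical and numerical analysis of approximate dynamic programming with approximation errors," *J. Guidance, Control, and Dynamics*, vol. 39, 2016. arXiv:1412.6095.

[4] A. Heydari, "Stability analysis of optimal adaptive control using value iteration with approximation errors," *IEEE Trans. Automatic Control*, vol. 63, 2018. arXiv:1710.08530.

[5] R. Postoyan, M. Granzotto, L. Buşoniu, B. Scherrer, D. Nešić, and J. Daafouz, "Stability guarantees for nonlinear discrete-time systems controlled by approximate value iteration," in *Proc. IEEE Conf. Decision and Control*, 2019.

[6] A. Heydari, "Revisiting approximate dynamic programming and its convergence," *IEEE Trans. Cybernetics*, vol. 44, pp. 2733–2743, 2014.

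[7] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Automatic Control*, vol. 51, pp. 1249–1260, 2006.

[8] D. P. Bertsekas, "Value and policy iterations in optimal control and adaptive dynamic programming," *IEEE Trans. Neural Networks and Learning Systems*, vol. 28, 2017. arXiv:1507.01026.

[9] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz, "Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees," arXiv:2606.23229, 2026.

[10] S. S. Keerthi and E. G. Gilbert, "An existence theorem for discrete-time infinite-horizon optimal control problems," *IEEE Trans. Automatic Control*, vol. 30, pp. 907–909, 1985.

[11] I. E. Schochetman and R. L. Smith, "Infinite horizon optimization," *Mathematics of Operations Research*, vol. 14, no. 3, 1989.

[12] J. Liu, "Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton-Jacobi-Bellman equations," arXiv:2603.19545, 2026.

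[13] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Automatic Control*, vol. 53, pp. 2100–2111, 2008.
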